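# Exact Tests of Neutrality: Estimating the Null Distribution Function Without the Mutation Rate

Claude

*Autonomous unpublished manuscript*

## Summary

In Kingman's coalescent with infinite-sites mutation, the null distribution of a test statistic generally depends on an unknown mutation rate θ. We construct randomized p-values that are exactly uniform for every θ > 0, and compare them with the p-value that uses the true θ. For any statistic of m of the n sampled sequences, and bounded θ, the mean difference is $O(\sqrt{\log m/\log n})$. This order cannot be improved in general, even if exactness is given up. For Tajima's D on the whole sample, the difference tends to zero as n → ∞, uniformly over θ ≥ θ₀ > 0. No p-value that is exact conditionally on the number of segregating sites has this property. A second construction treats D for fixed n ≥ 4 as θ → ∞. The results are theoretical, and the constants are large.

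## 1. Introduction

A null distribution function with no closed form is usually estimated from simulations. Atuncar, Bessegato & Duczmal (2003) did this for the statistic D of Tajima (1989), using a kernel estimator with a plug-in bandwidth. Their critical points are indexed by the mutation rate θ, which is unknown in applications. We ask whether θ can be removed with no error in the level and no asymptotic loss of power.

The null model is the following. Going back in time from n sequences, a uniformly chosen pair of lineages merges at each step. Level j is the period with j + 1 lineages, and each of them has length $\tau_j/\{j(j+1)\}$. The $\tau_j$ are standard exponential variables, independent of each other and of the mergers. The total length and its mean are

$$L_n=\sum_{j<n}\tau_j/j,\qquad a_n=\sum_{j<n}1/j .$$

Mutations form a Poisson process of rate θ on the tree. Each occurs at a new site, and there is no recombination.

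The data give, for each nonempty proper subset I of the sequences, the number of mutations whose set of carriers is I. Their total $S_n$ is the number of segregating sites. The data of the first m sequences are defined in the same way from the mutations that segregate among them. The number $K=S_2$ of differences between the first two sequences satisfies

$$P_\theta(K=k)=(1-x)x^k,\qquad x=\theta/(1+\theta). \tag{1}$$

Let T be a statistic with distribution function $F_\theta$, and let ξ be an independent uniform variable. If θ were known, a test would use the uniform variable

$$U_\theta(T)=(1-\xi)F_\theta(T-)+\xi F_\theta(T). \tag{2}$$

An *estimator* $\hat U$ is a function of the data, of ξ, and of further independent variables whose laws do not involve θ. We call it *exact* if it is uniform on (0, 1) for every θ > 0. A test is exact if its rejection probability equals α for every θ > 0. Exactness alone is trivial. The problem is to find an exact estimator close to (2).

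Several calibrations have been proposed. Tajima (1989) used a beta approximation. Simonsen, Churchill & Aquadro (1995) obtained conservative critical points by the method of Berger & Boos (1994). Hudson (1993) proposed simulating with $S_n$ fixed. Markovtsova, Marjoram & Tavaré (2001) pointed out that this is not exact, since $S_n$ is not sufficient. The resulting error was studied numerically by Wall & Hudson (2001) and Ramos-Onsins et al. (2007). Exact conditional tests exist for the haplotype frequencies (Ewens, 1972; Watterson, 1978), but these frequencies do not determine D.

For regular parametric models without a useful sufficient statistic, Barber & Janson (2022) obtained approximately valid tests. Analytic constructions of similar tests go back to Wijsman (1958) and Linnik (1968). We know of no earlier exact calibration of D that approaches (2).

Section 2 defines the estimator and Section 3 gives its properties. Section 4 treats a fixed sample size, and Section 5 treats Tajima's test. The proofs are in the Appendix.

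## 2. The Estimator

The rare variants of a large sample form an almost Poisson supply of mutations with the unknown rate θ. We place them on simulated trees and rank the observed statistic among the simulated ones. The remaining error in the law of the rank is then cancelled using K. The rank is the Monte Carlo test of Dwass (1957) and Barnard (1963), and splitting a Poisson count is a standard device; see Neufeld et al. (2024).

Let T be a real statistic of the first m sequences, 2 ≤ m ≤ n, and let Θ ≥ 1. The proofs fix a small absolute constant ε and a large absolute constant $n_0$. Put

$$\kappa=\lfloor n^{1/4}\rfloor,\qquad \bar A=\sum_{i\le\kappa}\frac1i,\qquad b=\varepsilon\log n,$$

$$M=\Big\lfloor\frac{\varepsilon^2\log n}{\log(2\Theta)}\Big\rfloor,\qquad \gamma=\frac{M}{8\Theta},\qquad R=\Big\lfloor\frac{\gamma}{a_m}\Big\rfloor .$$

If $n<n_0$ or R < 2, let $\hat U$ be an independent uniform variable. Otherwise use the following steps, noting that $\gamma\le\varepsilon^2\log n\le b\le\bar A/2$. A segregating site is called *rare* if the first m sequences agree there and at most κ sequences differ from them.

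**(i) Simulation.** Generate R − 1 independent coalescent trees with m leaves, of combined length $\Lambda^*$. Generate independent variables V, V′ with density $p(v)\propto v^M(1-v)^M$ on (0, 1). If $\Lambda^*>b$, draw ρ uniformly from {1, …, R} and go to (iv).

**(ii) Transfer.** Treat the rare sites independently. With probability $\Lambda^*/\bar A$, a site becomes a mutation at a uniform point of the simulated trees. With probability $\gamma V'/\bar A$, it adds one to a counter Z, initially zero. Otherwise it is discarded.

**(iii) Ranking.** Pool the transferred mutations with those that segregate among the first m sequences. List these N mutations in random order, and draw N′ from the binomial (N, V) law. Keep the first J mutations, where

$$J=N\ \text{ if } N+Z<M,\qquad J=\min(M,N')\ \text{ otherwise.}$$

From the kept mutations compute the values $T_1,\dots,T_R$ of T, with $T_1$ belonging to the real sample. Let ρ be the lexicographic rank of $(T_1,\xi_1)$ among the pairs $(T_r,\xi_r)$. Here the $\xi_r$ are independent uniform variables and $\xi_1=\xi$.

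**(iv) Correction.** Put $\Delta_r(\theta)=P_\theta(\rho=r)-1/R$. Proposition 3.1 gives a number δ > 0 and functions $g_r$ such that

$$E_\theta\, g_r(K)=\Delta_r(\theta)\ \text{ for all }\theta>0,\qquad \sum_r g_r=0,\qquad |g_r|\le\delta/R. \tag{3}$$

With probability 1/(1 + δ), set $\tilde\rho=\rho$. Otherwise draw $\tilde\rho$ with probabilities $1/R-g_r(K)/\delta$. Finally, with ζ an independent uniform variable, define

$$\hat U=(\tilde\rho-\zeta)/R. \tag{4}$$

The variables V and V′ smooth the dependence on θ, which makes the bound in (3) possible.

## 3. Exactness and Rate of Convergence of $\hat U$

We use three groups of known facts.

**3.1** *The coalescent is invariant under relabelling, and its first m leaves span a coalescent with m leaves. At level j, the numbers of descendants of the lineages, in random order, are uniform over the compositions of n into j + 1 positive parts. All sample sizes can be realized on one infinite tree, whose lineages have limiting frequencies in (0, 1).* See Kingman (1982) and Durrett (2008).

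**3.2** *The branches with i descendants have expected total length 1/i* (Fu, 1995). *The mean number $\pi_n$ of pairwise differences has expectation θ and variance* (Tajima, 1983)

$$\frac{n+1}{3(n-1)}\,\theta+\frac{2(n^2+n+3)}{9n(n-1)}\,\theta^2 .$$

**3.3** *For u ≥ 0 and 0 ≤ x < 1, the Laguerre polynomials satisfy*

$$(1-x)\sum_{k\ge0}\mathcal L_k(u)x^k=e^{-ux/(1-x)},\qquad |\mathcal L_k(u)|\le e^{u/2}.$$

See Szegő (1975), formulas (5.1.9) and (7.21.3).

Below, C and c denote positive absolute constants that may change from line to line.

**Proposition 3.1 (Existence of the correction).** *If $n\ge n_0$ and R ≥ 2, there are functions satisfying (3) with $\delta=n^{-c}$.*

**Theorem 3.2 (Exactness and accuracy).** *For all 2 ≤ m ≤ n, Θ ≥ 1 and every real statistic T of the first m sequences, $\hat U$ is exact, and*

$$\sup_{0<\theta\le\Theta}E_\theta\big|\hat U-U_\theta(T)\big|\le C\sqrt{\frac{\Theta\log(2\Theta)\,\log m}{\log n}} .$$

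The bound Θ affects only the accuracy. Exactness holds for every θ > 0.

**Theorem 3.3 (Optimality of the rate).** *For all 2 ≤ m ≤ n, every estimator based on n sequences, exact or not, satisfies*

$$\sup_{1/2\le\theta\le1}E_\theta\big|\hat U-U_\theta(S_m)\big|\ge c\sqrt{\frac{\log m}{\log n}} .$$

**Corollary 3.4 (Asymptotic power).** *Fix $\theta_1>0$ and α ∈ (0, 1). Let Q be a law for the data of the infinite sample that is absolutely continuous with respect to $P_{\theta_1}$. There are exact level-α tests on n sequences whose power against Q tends to that of the most powerful level-α test of $P_{\theta_1}$ against Q on the infinite sample.*

## 4. Results for a Fixed Sample Size

A different construction is available for fixed n ≥ 3. Draw $V_0$ from the beta(1, n − 2) law, and retain each mutation independently with probability $V_0$. List the carrier sets of the retained mutations in random order.

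**Proposition 4.1 (A hidden geometric variable).** *The list can be generated from a variable $N_0$ with law (1) by a mechanism that does not involve θ. Hence, if h is a bounded function of the list, possibly randomized, and $g(k)=E(h\mid N_0=k)$, then $h-g(K)$ is bounded and has mean zero for every θ > 0.*

Call the *shape* of a tree the vector of the fractions of its length that belong to each carrier set.

**Theorem 4.2 (Detection of a change of shape).** *Let n ≥ 3 and α ∈ (0, 1). Consider a random tree of finite length whose leaves 1 and 2 are almost surely at positive distance, with Poisson mutations at any rate $\theta_1>0$. If the law of its shape differs from that of the coalescent, some exact randomized level-α test has power greater than α against it.*

## 5. Application

For n ≥ 4, Tajima's statistic is

$$D_n=\frac{\pi_n-S_n/a_n}{\sqrt{e_1S_n+e_2S_n(S_n-1)}},$$

with $D_n=0$ when $S_n=0$. The positive constants $e_1,e_2$ depend on n and are given by Tajima (1989). They satisfy $a_ne_1\to1/3$ and $a_n^2e_2\to2/9$.

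**Theorem 5.1 (Exact versions of Tajima's test).**

*(a) There are exact estimators $\hat U_n$ such that, for every $\theta_0>0$,*

$$\lim_{n\to\infty}\ \sup_{\theta\ge\theta_0}E_\theta\big|\hat U_n-U_\theta(D_n)\big|=0 .$$

*(b) For each fixed n ≥ 4, there is an exact estimator $\tilde U_n$ such that*

$$\lim_{\theta\to\infty}E_\theta\big|\tilde U_n-U_\theta(D_n)\big|=0 .$$

Rejecting when the estimator lies outside (0.025, 0.975) therefore has level exactly 5%. In either limit, this test agrees with the test that uses the true θ with probability tending to one. The same then holds under contiguous alternatives.

Exactness matters most when loci are combined, because small calibration errors accumulate. At independent neutral loci with arbitrary unknown rates, exact p-values are independent and uniform. Fisher's combination, for example, keeps its level for any number of loci.

Conditioning on the number of segregating sites cannot give part (a).

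**Theorem 5.2 (The cost of conditioning).** *Suppose that, for every θ > 0, the estimator $U_n^*$ is uniform conditionally on $S_n$. Then $U_n^*$ is independent of $L_n$. For any sequence of such estimators and every θ > 0,*

$$\liminf_{n\to\infty}E_\theta\big|U_n^*-U_\theta(D_n)\big|>0 .$$

These constructions do not yet replace the published tables. They are randomized, and for the sizes n ≤ 50 considered by Atuncar et al. (2003) the estimator of Section 2 is the trivial one. Theorems 4.2 and 5.1(b) do apply at those sizes, but give no numerical guarantee of power.

## Appendix

Write $q_j(z)=e^{-z}z^j/j!$. We use the elementary bounds $\log n\le a_n\le2\log n$, $\operatorname{Var}L_n\le2$ and

$$Ee^{uL_n}=\prod_{j<n}(1-u/j)^{-1}\le\exp\{a_nu/(1-u)\},\qquad 0\le u<1. \tag{5}$$

### Proof of Proposition 3.1

If $f(\theta)=\int_{[0,\infty)}e^{-\theta u}\mu(du)$ for a finite signed measure μ, put

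$$\|f\|=\int e^{u/2}\,|\mu|(du).$$

The norm of an integral of such functions is at most the integral of their norms. When $\|f\|<\infty$, fact 3.3 and (1) show that $g(k)=\int\mathcal L_k\,d\mu$ satisfies $|g|\le\|f\|$ and $E_\theta g(K)=f(\theta)$. The map from f to g is linear, and $\sum_r\Delta_r=0$. Since $R\le\log n$, it suffices to prove

$$\|\Delta_r\|\le Cn^{-c}. \tag{6}$$

Until ε is chosen at the end, the constants C do not depend on it. Note that R ≥ 2 implies $\log m\le\gamma$, so $m\le n^{1/4}$.

**The length of the rare branches.** Let A be the length of the branches on which a mutation produces a rare site, and put $s=A/\bar A$. We claim that

$$E|s-1|\le Cn^{-1/4},\qquad E|s-1|^9\le Cn^{-1/8},\qquad Es^{-u}\le C^u\quad(0<u\le\log n). \tag{7}$$

Let $A_0$ be the length of the branches with at most κ descendants. By fact 3.2, $EA_0=\bar A$. A uniformly chosen set of size i meets {1, …, m} with probability at most im/n. The other rare branches have at least n − κ descendants. Hence

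$$E|A-A_0|\le \kappa m/n+\kappa/(n-\kappa)\le Cn^{-1/2}.$$

Write $A_0=\sum_j\tau_j\eta_j/j$, where $\eta_j$ is the fraction of lineages at level j with at most κ descendants. A union bound over the first κ possible cuts of a uniform composition gives $E\eta_j\le\kappa j/(n-1)$. For l = 1, 2, the probability that l given parts all exceed κ is

$$\prod_{i=1}^j\{1-l\kappa/(n-i)\}_+ .$$

Since $(1-2y)_+\le(1-y)_+^2$, the indicators are negatively correlated. Thus $\operatorname{Var}\eta_j\le1/j$.

The levels $j\le\sqrt n$ contribute at most $2\kappa\sqrt n/(n-1)$ to $E|A_0-\bar A|$. For the others, write $\tau_j\eta_j-E\eta_j=(\tau_j-1)\eta_j+(\eta_j-E\eta_j)$. Their contribution is at most

$$\Big(\sum_{j>\sqrt n}j^{-2}\Big)^{1/2}+\sum_{j>\sqrt n}j^{-3/2}\le Cn^{-1/4}.$$

This proves the first bound in (7).

Since $s\le4L_n/\log n$, Minkowski's inequality gives $E|s-1|^{17}\le C$. The second bound follows from the first by Cauchy–Schwarz.

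At any level, at most m lineages are ancestral to one of the first m sequences, and at most $n^{3/4}$ have more than κ descendants. So at least half the lineages are rare when $j\ge4n^{3/4}$. Let H be the sum of 1/j over those levels. For large n, $H\ge\bar A/5$. The weighted arithmetic–geometric mean inequality gives

$$s\ge\tfrac1{10}\prod_j\tau_j^{1/(jH)},\qquad Es^{-u}\le10^u\prod_j\Gamma\Big(1-\frac{u}{jH}\Big)\le(10e^2)^u .$$

Here we used $\log\Gamma(1-y)\le2y$ on [0, 1/2]. This proves (7).

**Decomposition of $\Delta_r$.** Condition on all the trees and on V′, and suppose $\Lambda^*\le b$. The real subtree with m leaves carries Poisson mutations at rate θ. The simulated trees carry them at rate θs, and Z is Poisson with mean θsγV′. These are independent, because the rare branches are disjoint from the real subtree.

For t > 0, consider the same experiment with t in place of s and no restriction on $\Lambda^*$. Let $f_t(\theta)+1/R$ be the probability that step (iii) gives ρ = r, conditionally on the R trees with m leaves. When t = 1, the R trees and their mutations are exchangeable, so $Ef_1(\theta)=0$. Therefore $\Delta_r=B_1-B_2$, where

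$$B_1=E\big[1\{\Lambda^*\le b\}(f_s-f_1)\big],\qquad B_2=E\big[1\{\Lambda^*>b\}f_1\big].$$

**The norm of $f_t$.** Fix the R trees, and put $\Lambda_t=L_m+t\Lambda^*$. Given J = j, the kept mutations are independent. Each lies on the real subtree with probability $y=L_m/\Lambda_t$.

Let $c_j(t)+1/R$ be the probability that ρ = r given J = j. It does not depend on θ. It is a Bernstein polynomial of degree j in y, with coefficients in [0, 1] that do not depend on t. As $|t\,\partial_ty|=y(1-y)$, we have $|t\,\partial_tc_j|\le M$.

Define, with expectations over V and V′ only,

$$Q_j=E\,q_j(\theta\Lambda_tV),\qquad Q_{a,i}=q_a(\theta\Lambda_t)\,E\,q_i(\theta t\gamma V').$$

These are the probabilities of N′ = j and of (N, Z) = (a, i). Starting from the rule J = min(M, N′) and adjusting on the event N + Z < M gives

$$f_t=c_M+\sum_{j<M}(c_j-c_M)Q_j+\sum_{a+i<M}\big\{c_a-E(c_{N'}\mid N=a)\big\}Q_{a,i}.$$

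The law of N′ given N involves neither t nor θ. Also $zq_j'(z)=jq_j(z)-(j+1)q_{j+1}(z)$ and $0\le t\,\partial_t\log\Lambda_t\le1$. Thus $f_t$ and $t\,\partial_tf_t$ are linear combinations of 1, of the $Q_j$ with j ≤ M, and of the $Q_{a,i}$ with a + i ≤ M. The coefficients do not involve θ, and their absolute values sum to at most $CM^3$.

Let 0 ≤ i ≤ j ≤ M, u ≥ 0 and z > 0. Since p has zeros of order M at 0 and 1, integration by parts gives

$$\theta^jE\big[V^ie^{-\theta(u+zV)}\big]=z^{-j}\int_0^1\{v^ip(v)\}^{(j)}e^{-\theta(u+zv)}\,dv .$$

The polynomial $v^ip(v)$ has degree at most 3M, and the absolute values of its coefficients sum to at most $C^M$. Its jth derivative is therefore bounded on [0, 1] by $C^Mj!\binom{3M}{j}\le(8C)^Mj!$. So the displayed function has norm at most $C^Mj!\,z^{-j}e^{(u+z)/2}$. Consequently

$$\|Q_j\|\le C^Me^{\Lambda_t/2},\qquad \|Q_{a,i}\|\le C^M\binom{a+i}{a}\Big(\frac{\Lambda_t}{t\gamma}\Big)^ae^{(\Lambda_t+t\gamma)/2}.$$

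Moreover,

$$\Big(\frac{\Lambda_t}{t\gamma}\Big)^a=\Big(\frac{80\Theta}{t}\Big)^a\Big(\frac{\Lambda_t}{10M}\Big)^a\le(80\Theta)^M\max(1,t^{-M})\,e^{\Lambda_t/10}.$$

By the choice of M, we conclude that

$$\|f_t\|+\|t\,\partial_tf_t\|\le n^{C\varepsilon^2}\max(1,t^{-M})\,e^{0.6(\Lambda_t+t\gamma)}. \tag{8}$$

**Bound for $B_1$.** Write $f_s-f_1=\int_1^s(t\,\partial_tf_t)\,dt/t$. If $\Lambda^*\le b$ and t lies between 1 and s, then

$$t(\Lambda^*+\gamma)\le2b(1+s)\le2b+8\varepsilon L_n .$$

Since $|\log s|\le|s-1|\max(1,1/s)$, inequality (8) gives

$$\|B_1\|\le n^{C\varepsilon}E\Big[e^{0.6L_m}\,e^{5\varepsilon L_n}\,\max(1,s^{-M-1})\,|s-1|\Big].$$

Apply Hölder's inequality with exponents 3/2, 9, 9, 9, taking ε ≤ 1/90. By (5) and (7), the four factors are at most $e^{6a_m}$, $n^{C\varepsilon}$, $C^M$ and $Cn^{-1/72}$. Hence

$$\|B_1\|\le Cn^{C\varepsilon-1/72}.$$

**Bound for $B_2$.** By (5), $Ee^{0.8\Lambda_1}\le e^{4Ra_m}\le e^{4\gamma}$. So (8) gives

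$$\|B_2\|\le n^{C\varepsilon^2}e^{0.6\gamma-0.2b}\,Ee^{0.8\Lambda_1}\le n^{C\varepsilon^2-\varepsilon/5}.$$

For a small absolute ε, the final exponents in both bounds are negative. This proves (6). ∎

### Proof of Theorem 3.2

If $n<n_0$ or R < 2, exactness is immediate and the square root in the statement is bounded below by a positive constant. Assume otherwise. By (3), for every θ > 0,

$$P_\theta(\tilde\rho=r)=\frac{(1/R+\Delta_r)+(\delta/R-\Delta_r)}{1+\delta}=\frac1R .$$

Thus $\hat U$ is exact.

Now let θ ≤ Θ. The rank is replaced in step (iv) with probability at most δ, and $P(\Lambda^*>b)\le e^{4\gamma-0.8b}\le n^{-c}$. Couple the simulated mutations and the counter Z with those of the experiment t = 1. They differ with probability at most

$$\theta\,E|s-1|\;E(\Lambda^*+\gamma)\le CMn^{-1/4}.$$

When t = 1, N + Z is dominated by a mixed Poisson variable with parameter $\Theta(\Lambda_1+\gamma)$. This variable has mean at most M/4 and variance at most $M/4+2R\Theta^2$. Since M ≥ 8ΘR, Chebyshev's inequality gives $P(N+Z\ge M)\le C/R$.

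Outside these events, $\tilde\rho$ equals the rank $\rho^\circ$ of the observed (T, ξ) among itself and R − 1 independent copies. Given $U=U_\theta(T)$, the variable $\rho^\circ-1$ is binomial (R − 1, U). So $E|(\rho^\circ-\zeta)/R-U|\le2R^{-1/2}$.

Since $R\le M\le\log n$, the total error is at most $CR^{-1/2}$. Finally, $R\ge c\log n/\{\Theta\log(2\Theta)\log m\}$. ∎

### Proof of Theorem 3.3

Put $\theta'=1-c_1/\sqrt{\log n}$, with $c_1$ small, and let $t,t'\in[\theta',1]$. The laws of the tree and its mutations at these rates have Hellinger affinity

$$E\exp\{-L_n(\sqrt t-\sqrt{t'})^2/2\}\ge1-2c_1^2 .$$

Hence $P_t$ and $P_{t'}$ are within $2c_1$ in total variation.

Write $S=S_m$ and $p_t(k)=P_t(S=k)$. Differentiating the Poisson mixture gives $-\partial_tF_t(k)=(k+1)p_t(k+1)/t$. Therefore $-\partial_tU_t(S)\ge(1-\xi)Sp_t(S)$. With $\nu=P_1\wedge P_{\theta'}$, the triangle inequality yields

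$$E_1|\hat U-U_1(S)|+E_{\theta'}|\hat U-U_{\theta'}(S)|\ge\frac12\int_{\theta'}^1\!\int Sp_t(S)\,d\nu\,dt. \tag{9}$$

Under $P_t$, S has mean at least $a_m/2$ and variance at most $3a_m$. The Paley–Zygmund inequality gives $P_t(S\ge a_m/4)\ge1/52$. Separating the values within $\lambda\sqrt{a_m}$ of the mean from the others gives

$$P_t\{p_t(S)<\eta/\sqrt{a_m}\}\le3/\lambda^2+(2\lambda+1)\eta\le1/104$$

for suitable absolute constants λ and η.

Thus $Sp_t(S)\ge\eta\sqrt{a_m}/4$ on a set of ν-measure at least $1/104-4c_1$. For small $c_1$, the right side of (9) is at least $c\sqrt{\log m/\log n}$. ∎

### Proof of Corollary 3.4

Let $T_m$ be the likelihood ratio of Q to $P_{\theta_1}$ on the first m sequences. It converges in $L^1$ to the full likelihood ratio. So the power of the Neyman–Pearson test $1\{U_{\theta_1}(T_m)>1-\alpha\}$ tends to the optimal power.

Apply Theorem 3.2 with $m=\lceil\log n\rceil+1$ and $\Theta=\max(1,\theta_1)$. The exact test $1\{\hat U>1-\alpha\}$ differs from the Neyman–Pearson test with null probability tending to zero. By absolute continuity, the same holds under Q. ∎

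### Proof of Proposition 4.1

Let $\Sigma=\sum_{j<n}\tau_j$, and let $\mathcal T$ be the tree with all lengths divided by Σ. Then $\mathcal T$ is independent of Σ, and its length $|\mathcal T|$ lies in [1/(n − 1), 1]. Since Σ is gamma(n − 1), the product $V_0\Sigma$ is standard exponential.

The retained mutations form a Poisson process of rate $\theta V_0\Sigma$ on $\mathcal T$. Let $N_0$ be Poisson with mean $\theta V_0\Sigma$. It has law (1) and is independent of $\mathcal T$.

Given $\mathcal T$, draw independent carrier sets $Y_1,Y_2,\dots$ with probabilities given by the shape. Draw S′ from the binomial $(N_0,|\mathcal T|)$ law. The list has the law of $(Y_1,\dots,Y_{S'})$, and θ enters only through $N_0$. ∎

We keep this notation below. Note that $(\mathcal T,Y_1,Y_2,\dots)$ is independent of $N_0$.

### Proof of Theorem 4.2

A law on a simplex is determined by its moments. So there are l and a bounded function $\psi(Y_1,\dots,Y_l)$ with mean zero under the coalescent and nonzero mean under the alternative. Apply Proposition 4.1 to $h=\psi\,1\{S'\ge l\}$. Then

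$$g(k)=-E[\psi\,1\{S'<l\}\mid N_0=k].$$

As $|\mathcal T|\ge1/(n-1)$, we have $g(k)=O(r^k)$ for some r ∈ (0, 1).

For the alternative tree, let L be the length, d the distance between leaves 1 and 2, and $\bar\psi$ the conditional mean of ψ. At mutation rate θ, the mean of $h-g(K)$ is

$$\beta(\theta)=E\Big[\bar\psi\Big\{1-\sum_{j<l}q_j(\theta V_0L)\Big\}\Big]-E\sum_kg(k)q_k(\theta d).$$

In the sector $\operatorname{Re}z>r|z|$ we have $\sum_kr^k|q_k(z)|\le1$. The integrands are thus uniformly bounded there, and β is analytic in the sector. As θ → ∞ along the real axis, $\beta(\theta)\to E\bar\psi\ne0$. Hence $\beta(\theta_2)\ne0$ for some $\theta_2\in(0,\theta_1]$.

First retain each mutation with probability $\theta_2/\theta_1$, which preserves the null family. From the resulting data, reject with probability $\alpha+\lambda\{h-g(K)\}$. For small |λ|, with the sign of $\beta(\theta_2)$, this is the required test. ∎

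### Proof of Theorem 5.1(a)

Use Section 2 with $T=\pi_m$ and $m=\Theta=\max(2,\lfloor\log\log n\rfloor)$. Then R → ∞. It suffices to prove convergence along any subsequence with $\theta=\theta_n\to\theta_*\in[\theta_0,\infty]$.

**The limit of $D_n$.** Work on the infinite tree. Let e range over the lineages at all levels, with lengths $\ell_e$, frequencies $x_e$ and mutation counts $N_e$. Put

$$\Pi_\theta=\sum_e2x_e(1-x_e)N_e,\qquad W=\sum_e2x_e(1-x_e)\ell_e .$$

The fraction of pairs of sampled sequences separated by e tends to $2x_e(1-x_e)$. By exchangeability and bounded convergence, each level contributes the same mean to $\pi_n$ and to $\Pi_\theta$. So, for fixed θ, $E\Pi_\theta=\theta$ and $\pi_n\to\Pi_\theta$ in $L^1$ by Scheffé's lemma.

Exchangeability also gives $E(\pi_k-\pi_n)^2=\operatorname{Var}\pi_k-\operatorname{Var}\pi_n$ for k ≤ n. By fact 3.2 and Fatou's lemma,

$$E(\pi_k-\Pi_\theta)^2\le C(\theta+\theta^2)/k. \tag{10}$$

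If $\theta_*<\infty$, a monotone coupling gives $E|\Pi_\theta-\Pi_{\theta_*}|=|\theta-\theta_*|$. Given the tree, $\Pi_{\theta_*}$ is infinitely divisible with infinite Lévy measure, since $\sum_e\ell_e=\infty$. Such a law has no atoms (Sato, 1999, Theorem 27.4).

If $\theta_*=\infty$, then $\Pi_\theta/\theta\to W$ in probability, because its conditional mean is W and its conditional variance is at most W/θ. The law of W has no atoms, since W is a strictly increasing affine function of $\tau_1$ when the other variables are fixed.

In both cases, (10) shows that $\pi_n/\theta$ and $\pi_m/\theta$ differ by $o_P(1)$ and converge in law to a continuous distribution function G. Also $S_n/(a_n\theta)$ has mean 1 and variance at most $1/(a_n\theta)+2/a_n^2$. Therefore

$$D_n=\frac{\pi_n/\theta-1}{\sqrt{1/(3\theta_*)+2/9}}+o_P(1).$$

Convergence to a continuous distribution function is uniform, so

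$$U_\theta(D_n)=G(\pi_n/\theta)+o_P(1)=G(\pi_m/\theta)+o_P(1)=U_\theta(\pi_m)+o_P(1). \tag{11}$$

**The case $\theta_*<\infty$.** Eventually θ ≤ Θ. Theorem 3.2 and (11) give the result.

**The case $\theta_*=\infty$.** The event $\Lambda^*>b$ and the replacement in step (iv) have vanishing probability, uniformly in θ. We may therefore use the unrestricted experiment with t = s.

We always have $J\ge\min(M,N')$, and $E\Lambda_s/M\le C/\Theta\to0$. Conditionally on the trees and V, N′ is Poisson with mean $\theta V\Lambda_s$. Here V → 1/2 and $\Lambda_s\ge L_m\to\infty$ in probability. Hence $J/\Lambda_s\to\infty$ in probability.

Let $W_r$ be the mean distance between two leaves of the rth tree. Put $s_1=1$ and $s_r=s$ for r ≥ 2. Each kept mutation adds at most 1 to $T_r$. Given the trees and J ≥ 1, the variable $\Lambda_sT_r/J$ thus has mean $s_rW_r$ and variance at most $s_rW_r\Lambda_s/J$. Since $EW_r=1$ and s → 1 in probability,

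$$\Lambda_sT_r/J=W_r+o_P(1),\qquad r=1,2.$$

Likewise $\pi_m/\theta=W_1+o_P(1)$. So the independent, identically distributed variables $W_r$ have limit law G.

As G is continuous, the order of $(T_1,\xi_1)$ and $(T_2,\xi_2)$ differs from that of $W_1$ and $W_2$ with probability tending to zero. By symmetry among the simulated trees, ρ differs from the rank of $W_1$ by o(R) in mean. Therefore $\hat U=G(W_1)+o_P(1)$. Now (11) and bounded convergence complete the proof. ∎

### Proof of Theorem 5.1(b)

**The limit of $D_n$.** Put $w(I)=2|I|(n-|I|)/\{n(n-1)\}$ and $\bar w=E\{w(Y_1)\mid\mathcal T\}$. As θ → ∞, $D_n\to(\bar w-1/a_n)/\sqrt{e_2}$ in probability.

Given the mergers, $\bar w=L_n^{-1}\sum_jw_j\tau_j/j$, where $w_j$ is the average of w at level j. For n ≥ 4 we have $w_{n-2}>w_{n-1}$. Each event $\{\bar w=z\}$ therefore confines $(\tau_j)$ to a proper hyperplane. So $\bar w$ has a continuous distribution function G, and $U_\theta(D_n)\to G(\bar w)$ in probability.

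**Construction.** Let $U^{(j)}$ be the transform (2) of $j^{-1}\sum_{i\le j}w(Y_i)$, whose law does not involve θ. It is uniform, and $U^{(j)}\to G(\bar w)$ almost surely. Let $I_j$ be the interval $((i-1)/j,\,i/j]$ that contains $U^{(j)}$. For 0 < u ≤ 1, put

$$\psi_j(u)=(1-1/j)\{j\,1_{I_j}(u)-1\}.$$

Then $\psi_1=0$, $E\psi_j(u)=0$, and $1+\psi_j$ is a probability density bounded below by 1/j.

Let K′ be the number of retained mutations that separate sequences 1 and 2. For j ≥ 2, and constants $k_j\ge j$ and $\omega_j>0$ to be chosen, define

$$\chi_j(k)=\min\Big\{1,\ \frac1{\omega_j}\log_+\frac{k+1}{k_j+1}\Big\},\qquad h_j(u)=\chi_j(K')\{\psi_j(u)-\psi_{j-1}(u)\}.$$

The function $h_j$ can be computed from the list and ξ, because $\chi_j(K')>0$ implies S′ ≥ j. Put $g_j(k,u)=E\{h_j(u)\mid N_0=k\}$. It integrates to zero in u and vanishes for $k\le k_j$.

The $\psi_j$ are centred and independent of $N_0$, so

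$$|g_j(k,u)|\le2j\,E\{|\chi_j(K')-\chi_j(k)|\mid N_0=k\}. \tag{12}$$

Given $N_0=k$ and $\mathcal T$, K′ is binomial (k, d), where d > 0 is the distance between leaves 1 and 2 in $\mathcal T$. Hence (12) tends to zero as k → ∞.

The conditional mean of (k + 1)/(K′ + 1) is at most 1/d. By Jensen's inequality, (12) is also at most $2j\,E\min\{1,\omega_j^{-1}\log(1/d)\}$. We can thus choose $\omega_j$ so that $|g_j|\le2^{-j}/j$ everywhere, whatever $k_j$ is.

Next choose $k_2<k_3<\cdots$ inductively so that, for 2 ≤ j < i,

$$\chi_j(k_i)=1,\qquad |g_j(k,u)|\le2^{-j}/i\quad\text{for all }k>k_i\text{ and all }u.$$

Define

$$f(u)=1+\sum_{j\ge2}h_j(u)-\sum_{j\ge2}g_j(K,u).$$

If $K\le k_2$, then f = 1. If $k_i<K\le k_{i+1}$, the last sum is at most 1/i in absolute value. Since K′ ≤ K, the function $1+\sum_jh_j$ is then a convex combination of the $1+\psi_j$ with j ≤ i, so it is at least 1/i. Thus f is always a probability density. Draw $\tilde U_n$ from it.

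**Exactness and convergence.** By Proposition 4.1, $E_\theta f(u)=1$ for every θ and u. The exchange of sum and expectation is valid because $\sum_jjP_\theta(K>j)<\infty$. So $\tilde U_n$ is exact.

As θ → ∞, K′ and K tend to infinity in probability. Hence f is within $o_P(1)$, uniformly in u, of a convex combination of $1+\psi_{j-1}$ and $1+\psi_j$, with a random j that tends to infinity in probability. These densities concentrate at $G(\bar w)$ almost surely as j → ∞. So $\tilde U_n-G(\bar w)\to0$ in probability, which proves the claim. ∎

### Proof of Theorem 5.2

Given $(S_n,L_n)$, the law of the data does not involve θ. Fix α, and put

$$\phi_k(l)=P(U_n^*\le\alpha\mid S_n=k,\ L_n=l)-\alpha .$$

The hypothesis says that $E\{\phi_k(L_n)L_n^ke^{-\theta L_n}\}=0$ for all θ > 0. By uniqueness of Laplace transforms, $\phi_k(L_n)=0$ almost surely. This proves the independence.

Fix θ and put $H_n=G(\pi_n/\theta)$, as in (11). Then $EH_n\to1/2$. Lengthening a level can only add mutations, so $E(H_n\mid\tau_j)$ is nondecreasing in $\tau_j$. Hence

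$$\operatorname{Cov}(H_n,L_n)\ge\operatorname{Cov}(H_n,\tau_1)=\int_0^\infty\operatorname{Cov}(H_n,1\{\tau_1>t\})\,dt,$$

and the integrand is nonnegative.

By fact 3.1, for large n both lineages at level 1 have at least n/40 descendants with probability at least 0.9. On that event, each mutation at level 1 adds at least 1/40 to $\pi_n$. Given $\tau_1=t$, their number is Poisson with mean θt. So there is a $t_0$ such that $E(H_n\mid\tau_1=t)\ge3/4$ for all $t\ge t_0$ and all large n. It follows that

$$\liminf_n\operatorname{Cov}(H_n,L_n)\ge e^{-t_0}/4 .$$

Since $U_n^*$ is independent of $L_n$ and $\operatorname{Var}L_n\le2$,

$$\operatorname{Cov}(H_n,L_n)^2=\operatorname{Cov}(H_n-U_n^*,L_n)^2\le2E|H_n-U_n^*| .$$

Together with (11), this proves the theorem. ∎
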